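# One Seed Set for a Whole Region: Tight Ratios for Distance-Aware Influence Maximization with an Unknown Location

Claude

*Autonomous unpublished manuscript*

**Abstract**—In distance-aware influence maximization (DAIM), a user at distance $d$ from the promoted location has weight $e^{-\alpha d}$, and $k$ seeds are chosen for that location. We ask what is achievable when one seed set must serve every location of a planar region $X$, with each location judged against its own optimum. Existing arguments multiply the factor $1-1/e$ by a second loss for not knowing the location. We show that the second loss can vanish. Under the independent cascade model, for fixed $X$, $\alpha$ and $\epsilon$, and for $k$ above a constant depending on them, we determine the best polynomial-time ratio $\rho(X)$. An algorithm with expected time $O(k(m+n)\log^2 n)$ attains $\rho(X)-\epsilon$, and $\rho(X)+\epsilon$ is impossible unless NP = RP. For a disc, $\rho(X)=1-1/e$ if and only if the radius is at most $1/(4\alpha)$. For large regions, $\rho(X)$ is asymptotic to the reciprocal of the maximum diversity of $X$, an invariant from ecology. If all budgets must be handled, the tight polynomial-time ratio for a region of diameter $\Delta$ is $\min\{1-1/e,\ e^{-\alpha\Delta}\}$, up to $\epsilon$ and assuming NP ≠ RP.

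**Index Terms**—Influence maximization, distance-aware, robust optimization, reverse influence sampling, maximum diversity

## 1 Introduction

Influence maximization asks for $k$ users whose adoption of a product spreads furthest through a social network [2]. Wang, Zhang, Zhang and Lin [1] introduced its distance-aware version for promoting a physical place. Their RIS-DA index precomputes information at sampled locations, called pivots. Once the promoted location is known, it runs a greedy algorithm and returns a $(1-1/e-\epsilon)$-approximate seed set.

**Motivation.** Seeds may have to be recruited before the location is settled, as when a restaurant has chosen a district but not an address. An index designer may also want to store one answer per cell and avoid optimizing at query time. In both cases we need a seed set that is good at *all* locations of a region.

The inequality behind Lemma 8 of [1] shows that the greedy set of a pivot has ratio $(1-1/e)e^{-2\alpha\delta}$ at distance $\delta$. Greedy does lose something at every positive distance.

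**Example 1.** *Let $\alpha=1$, and let $q$ be at distance $\delta$ from a pivot $o$. Take the standard bad instance for greedy coverage. Its users form $k$ equal columns, crossed by $k$ rows and a remainder. Measured at $o$, row $j$ has slightly more than a $\frac1k(1-\frac1k)^{j-1}$ share of the weight. Each row and each column is influenced by its own leader. Put the rows at $o$ and the remainder at $q$. Greedy at $o$ selects the row leaders, whereas the column leaders reach all rows and the remainder. As $k$ and the population grow, the ratio at $q$ tends to $(e-1)/(e-1+e^{2\delta})$. This is below $1-1/e$ for every $\delta>0$, and is about $0.51$ at $\delta=1/4$.*

Algorithms for multiobjective submodular maximization [6], [7], [8] do not remove this loss from the guarantee. They promise $1-1/e-\epsilon$ times the best simultaneous ratio of the instance. That ratio can be below $1$ as soon as the region has two points, and on a disc of radius $1/(4\alpha)$ the resulting bound can be below $0.51$. We obtain $1-1/e-\epsilon\approx0.632$ on the whole disc, which is optimal even when the location is known.

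**Challenges.** The two losses must be analyzed together. Suppose we blend the optimal solutions of several locations. A user reached by all of them suffers the full rounding loss $1/e$, but is unaffected by the uncertainty. A user reached by few of them suffers from the uncertainty, but has almost no rounding loss. We must find the best blend for all users at once, and turn it into a single seed set for a continuum of locations.

**Contributions.** The region, the decay rate and $\epsilon$ are fixed throughout.

- We define a geometric quantity $\rho(X)$ and attain ratio $\rho(X)-\epsilon$ in expected time $O(k(m+n)\log^2n)$. For $k$ above a constant, one set is good everywhere with high probability. For every $k$, the guarantee holds in expectation at each location (Theorem 1). Unless NP = RP, $\rho(X)$ is optimal for every region (Theorem 4).
- We find a sharp threshold: a disc has $\rho(X)=1-1/e$ exactly when its radius is at most $1/(4\alpha)$ (Theorem 2).
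- We prove $1-e^{-1/D}\le\rho(X)\le1/D$, where $D$ is the maximum diversity of $X$. With unlimited computation, the worst-case ratio of random seed sets is exactly $1/D$ (Theorem 3).
- For one seed set and unrestricted budgets, the tight polynomial-time ratio is $\min\{1-1/e,e^{-\alpha\Delta}\}$, assuming NP ≠ RP (Theorem 5). It is the minimum of the two factors, rather than their product.

The results are theoretical. Our constants are large and grow exponentially with $\alpha\Delta$, and we report no experiments.

**Roadmap.** Section 2 defines the problem, and Section 3 gives the algorithm. Section 4 evaluates $\rho(X)$, and Section 5 proves tightness. Sections 6 and 7 discuss related work and conclude.

## 2 Background

### 2.1 Problem Definition

A geo-social network has $n\ge2$ users, each at a point of the plane, and $m$ directed edges with propagation probabilities. We identify a user with its position when taking distances. Let $I(S,v)$ be the probability that $S$ activates $v$ under the independent cascade model [2].

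We measure distance in units of $1/\alpha$ and drop the constant factor in the weights. Thus, for $1\le k\le n$,
$$w(v,q)=e^{-d(v,q)},\qquad I_q(S)=\sum_v I(S,v)\,w(v,q),\qquad OPT_q=\max_{|S|\le k}I_q(S).$$
The triangle inequality gives
$$w(v,q)\ge e^{-d(p,q)}\,w(v,p),\tag{1}$$
and the same inequality follows for $I_q(S)$ and $OPT_q$.

A *region* is a nonempty compact set $X\subset\mathbb R^2$. We write $\Delta$ for its diameter and put $B=e^\Delta$. Users may lie anywhere, inside or outside $X$.

**Definition 1 (Good Seed Set).** *A set $S$ of at most $k$ users is $r$-good if $I_q(S)\ge r\,OPT_q$ for all $q\in X$. A random such set is $r$-good in expectation if $\mathbb E\,I_q(S)\ge r\,OPT_q$ for all $q\in X$.*

**Problem Statement.** For a fixed region $X$, find the largest $r$ for which $r$-good seed sets can be computed efficiently on all networks.

A *prior* $z$ is a probability distribution with finite support $Z\subseteq X$. For $v\in\mathbb R^2$ and $q\in Z$, let
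$$W_z(v)=\sum_{p\in Z}z(p)w(v,p),\qquad \pi_v(q)=\frac{z(q)w(v,q)}{W_z(v)}.$$
So $\pi_v(q)$ is the share of a user's average weight that is due to location $q$.

**Definition 2 (Region Ratio).** *Let $\rho(z)$ be the largest $r$ for which some probability distribution $\mu$ on $Z$ satisfies*
$$1-e^{-\mu(A)}\ \ge\ r\,\pi_v(A)\qquad\text{for all } v\in\mathbb R^2,\ A\subseteq Z.\tag{2}$$
*The ratio of the region is $\rho(X)=\inf_z\rho(z)$.*

The largest $r$ exists by compactness. Taking $A=Z$ shows that $\rho(X)\le1-1/e$.

### 2.2 Preliminary

The *reverse reachable (RR) set* of a root $v$ consists of the users that reach $v$ when each edge is kept independently with its probability. It meets $S$ with probability $I(S,v)$ [3]. Running times assume unit-cost real arithmetic.

Besides the minimax theorem and the inequalities of Bernstein and McDiarmid, we use two published results.

**Fact 1 (Entropic mirror ascent [9]).** *Let $h$ be concave on $P=\{x\in\mathbb R^n_{\ge0}:\sum_ux_u=k\}$, with supergradients whose entries are bounded by $M$ in absolute value. Then $J$ iterations, each using one value, one supergradient and $O(n)$ further time, find a point within $O(kM\sqrt{\log n/J})$ of the maximum.*

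**Fact 2 (Feige [10]).** *Fix $\gamma>0$. Given a set system and $k$, it is NP-hard to distinguish the case that some $k$ sets cover the universe from the case that any $k$ sets cover at most a $1-1/e+\gamma$ fraction.*

## 3 RIS-LO Approach

This section presents RIS-LO, a location-oblivious algorithm based on reverse influence sampling. Fix $\epsilon\in(0,1)$ and put $\eta=\epsilon/9$. Fix a finite set $Q\subseteq X$ within distance $\eta$ of every point of $X$, and a point $o\in Q$. Set
$$k_0=\lceil 8B^4\eta^{-4}\ln(2|Q|)\rceil .$$
Hidden constants depend only on $X$ and $\epsilon$.

### 3.1 Sample Size Analysis

Let $W=\sum_vw(v,o)$. Draw roots $v_i$ with probability $w(v_i,o)/W$, and let $R_i$ be their RR sets. For $N$ samples, put $a_i=W/(Nw(v_i,o))$ and
$$f_q(S)=\sum_{i:\,R_i\cap S\ne\emptyset}a_i\,w(v_i,q),\qquad f_q^*=\max_{|S|\le k}f_q(S).$$

**Lemma 1.** *In expected time $O(k(m+n)\log n)$ we can generate samples such that, with probability at least $1-\eta n^{-3}$,*
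$$|f_q(S)-I_q(S)|\le\eta\,OPT_q\qquad\text{for all }q\in Q,\ |S|\le k.\tag{3}$$

*Proof:* Let $\omega=OPT_o/W\in[1/n,1]$, and let $T=\lceil Ck\ln n\rceil$ for a large constant $C$. Examine the first $N=T,2T,4T,\dots$ samples of one sequence. Stop when $k$ greedy seeds meet at least $2T$ samples, or when $N\ge8Tn$.

For fixed $N,q,S$, the quantity $Nf_q(S)/W$ is a sum of $N$ independent variables in $[0,B]$, each of mean $I_q(S)/W\le B\omega$. By Bernstein's inequality, it deviates from its mean by more than $(\eta/B)\max\{N\omega,T\}$ with probability at most $2\exp(-\eta^2T/(3B^4))$. For large $C$, a union bound excludes all such deviations with probability $1-\eta n^{-3}$.

Assume that none occurs. If $N\omega<T$, every seed set meets fewer than $2T$ samples, so we continue. If $N\omega\ge8T$, greedy meets at least $(1-1/e)(1-\eta)8T>2T$ samples, so we stop. Hence we stop with $T\le N\omega\le16T$. The error is then at most $(\eta/B)OPT_o\le\eta\,OPT_q$.

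A user $u$ lies in a sample with probability $I_o(\{u\})/W\le\omega$, so a sample costs $O((m+n)\omega)$ in expectation. The first $16T/\omega$ samples therefore cost $O(T(m+n))$. The failure event adds at most $n^{-3}\cdot O(Tn(m+n))$, and the greedy runs fit within the same bound. □

### 3.2 Blending Fractional Solutions

Let $S_0$ be a set of seeds already chosen. For $x\in P$, let $c_i(x)=\sum_{u\in R_i}x_u$ if $R_i\cap S_0=\emptyset$, and let $c_i(x)=\infty$ otherwise. Define the concave functions
$$L_q(x)=\sum_ia_iw(v_i,q)\min\{1,c_i(x)\},\qquad G_q(x)=\sum_ia_iw(v_i,q)\big(1-e^{-c_i(x)}\big).$$
The first bounds the optimum from above, since $\max_PL_q\ge f_q^*$. The second describes what random rounding achieves.

**Lemma 2.** *For each $q\in Q$, let $x^q\in P$ satisfy $\ell_q:=L_q(x^q)>0$. Then $H(x)=\min_{q\in Q}G_q(x)/\ell_q$ has $\max_PH\ge\rho(X)$.*

*Proof:* Write $\rho=\rho(X)$. By the minimax theorem, it suffices to find, for each distribution $y$ on $Q$, a point $x$ with $\sum_qy_qG_q(x)/\ell_q\ge\rho$. Let $z$ be the prior proportional to $y_q/\ell_q$, and let $\mu$ satisfy (2) with $r=\rho$.

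For each $v$, the function
$$\theta\mapsto1-\exp\Big(-\sum_q\mu(q)\theta_q\Big)-\rho\sum_q\pi_v(q)\theta_q$$
is concave on $[0,1]^Z$. By (2) it is nonnegative at the vertices, so it is nonnegative everywhere.

Take $x=\sum_q\mu(q)x^q$ and $\theta_{iq}=\min\{1,c_i(x^q)\}$. Then $c_i(x)\ge\sum_q\mu(q)\theta_{iq}$, so
$$\sum_qz(q)G_q(x)=\sum_ia_iW_z(v_i)\big(1-e^{-c_i(x)}\big)\ge\rho\sum_ia_i\sum_qz(q)w(v_i,q)\theta_{iq}=\rho\sum_qz(q)\ell_q.$$
After rescaling, this is the required inequality. □

### 3.3 Search Algorithm

**Algorithm 1: RIS-LO**

1. Generate samples by Lemma 1.
2. Let $b=\lfloor\eta k\rfloor$ if $k\ge k_0$, and $b=0$ otherwise. Choose $b$ seeds $S_0$ greedily for $f_o$.
3. For each $q\in Q$, find $x^q\in P$ with $\ell_q=L_q(x^q)\ge(1-\eta)f_q^*$.
4. Find $x\in P$ with $H(x)\ge\max_PH-\eta$.
5. Form $S$ by adding to $S_0$ a total of $k-b$ independent draws from the distribution $x/k$.
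6. If $k<k_0$, return $S$. Otherwise perform Line 5 independently $\lceil\log_2(2n/\eta)\rceil$ times, and return the set with the largest $\min_{q\in Q}f_q(S)/\ell_q$.

The algorithm never computes $\rho(X)$ or $\mu$.

**Theorem 1.** *Fix $X$ and $\epsilon$. RIS-LO runs in expected time $O(k(m+n)\log^2n)$. If $k\ge k_0$, its output is $(\rho(X)-\epsilon)$-good with probability at least $1-1/n$. For every $k$, its output is $(\rho(X)-\epsilon)$-good in expectation.*

*Proof:* Write $\rho=\rho(X)$. The guarantees are trivial unless $\rho>\epsilon$.

*Marginal gains.* Let $M_q=\max_u\big(f_q(S_0\cup\{u\})-f_q(S_0)\big)$. If $k\ge k_0$, then $b\ge\eta k/2$. Greedy gains do not increase, so $M_o\le f_o^*/b$. By (1),
$$M_q\le BM_o\le \frac{2B^2}{\eta k}\,f_q^*.\tag{4}$$
If $k<k_0$, then $M_q\le f_q^*$. In both cases $kM_q=O(f_q^*)$.

*Time.* The functions $L_q$ and $G_q$ have supergradients with entries in $[0,M_q]$. By Fact 1, Lines 3 and 4 need $O(\log n)$ iterations. Each iteration is linear in $n$ plus the total size of the samples. Together with Lemma 1, this gives the time bound.

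*Rounding.* A sample missed by $S_0$ is met in Line 5 with probability
$$1-(1-c_i(x)/k)^{k-b}\ \ge\ 1-e^{-(1-\eta)c_i(x)}\ \ge\ (1-\eta)\big(1-e^{-c_i(x)}\big).$$
By Lemma 2, $\mathbb Ef_q(S)\ge(1-\eta)G_q(x)\ge(\rho-2\eta)\ell_q$.

Let $k\ge k_0$. Changing one draw changes $f_q(S)$ by at most $M_q$, and (4) gives $M_q\le4B^2\ell_q/(\eta k)$. McDiarmid's inequality yields
$$\Pr[f_q(S)<(\rho-3\eta)\ell_q]\le\exp\big(-\eta^4k/(8B^4)\big)\le\frac1{2|Q|}.$$
So each trial succeeds at all $q\in Q$ with probability at least $1/2$. With probability at least $1-\eta/n$, both (3) holds and some trial succeeds.

In that event $\ell_q\ge(1-\eta)^2OPT_q$, and hence $I_q(S)\ge(\rho-6\eta)OPT_q$ on $Q$. Passing from $Q$ to $X$ costs a factor $e^{-2\eta}$ by (1), so $S$ is $(\rho-8\eta)$-good. The failure event costs at most another $\eta$ in expectation.

For $k<k_0$, apply the same inequalities to $\mathbb Ef_q(S)$, conditioning on any samples that satisfy (3). □

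## 4 Ratio Analysis

### 4.1 Discs

**Theorem 2.** *If $X$ lies in a disc of radius $1/4$, then $\rho(X)=1-1/e$. If $\Delta>1/2$, then*
$$\rho(X)\le(1+e^{-\Delta})(1-e^{-1/2})<1-1/e.$$
*Hence a disc, or any centrally symmetric region, has $\rho(X)=1-1/e$ if and only if $\Delta\le1/2$.*

The proof averages exponential tilts of the prior over directions in *three* dimensions. Regard the plane as a subspace of $\mathbb R^3$, and let $t$ be uniform on the unit sphere. By Archimedes' theorem, $\langle t,u\rangle$ is uniform on $[-1,1]$ for every unit vector $u$. We first prove the inequality that makes this average work.

**Lemma 3.** *Let $u$ be a unit vector, $0\le h\le1/4$ and $\lambda>0$. Let $K(t)$ be a convex combination of functions $e^{|y|+\langle t,y\rangle}$ with $|y-hu|\le1/4$. Then*
$$\mathbb E\,\frac{\lambda}{\lambda+K}\ \ge\ \ln\frac{1+\lambda}{1+\lambda/e}.$$

*Proof:* Let $\tau=\langle t,u\rangle$ and $U=(1+\tau)/2$. Since $U$ is uniform on $[0,1]$, the right side equals $\mathbb E[\lambda/(\lambda+e^U)]$. By convexity,
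$$\frac\lambda{\lambda+K}\ge\frac\lambda{\lambda+e^U}-\frac{\lambda(K-e^U)}{(\lambda+e^U)^2}.$$
Let $\nu$ be the probability measure on the sphere with density proportional to $e^U/(\lambda+e^U)^2$. It suffices to prove that
$$\Phi(y):=\mathbb E_\nu\,e^{|y|+\langle t,y\rangle-U}\le1\qquad\text{whenever }|y-hu|\le1/4.$$

Write $y=y_1u+y_\perp$ with $y_\perp$ orthogonal to $u$, and put $\beta=1/2-y_1$. We only need the case $\beta\ge0$. Given $\tau$, the rest of $t$ is uniform on a circle of radius at most $1$. The average of $e^{a\cos\vartheta}$ over $\vartheta$ is at most $e^{a^2/4}$, so
$$\Phi(y)\le e^{|y|-1/2+|y_\perp|^2/4}\;\mathbb E_\nu e^{-\beta\tau}.$$

The density of $\tau$ under $\nu$, divided by $e^{-\tau/2}$, is proportional to $e^{2U}/(\lambda+e^U)^2$, which is increasing. So $\tau$ stochastically dominates a variable with density proportional to $e^{-\tau/2}$ on $[-1,1]$. Let $\sigma(s)=\sinh(s)/s$. Since $(\ln\sigma)'(s)=\coth s-1/s\le s/3$,
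$$\mathbb E_\nu e^{-\beta\tau}\le\frac{\sigma(1/2+\beta)}{\sigma(1/2)}\le e^{(\beta+\beta^2)/6}.$$
Therefore
$$\ln\Phi(y)\le|y|-\tfrac12+\tfrac14|y_\perp|^2+\tfrac16(\beta+\beta^2).\tag{5}$$

*Case $h=0$.* Here $|y|\le1/4$ and $1/4\le\beta\le3/4$. The right side of (5) is at most $-\frac14+\frac1{64}+\frac7{32}<0$.

*Case $h=1/4$.* Here $|y|^2\le y_1/2$ and $0\le\beta\le1/2$. Thus $|y|\le(y_1+1/2)/2=1/2-\beta/2$, and $|y_\perp|^2\le y_1\beta\le\beta/2$. The right side of (5) is at most $-\beta/2+\beta/8+\beta/4\le0$.

For intermediate $h$, the ball $|y-hu|\le1/4$ lies in the convex hull of the two balls just treated. Since $\Phi$ is convex, the bound follows. □

*Proof of Theorem 2:* Suppose that $X$ lies in a disc of radius $1/4$. Given a prior $z$, define
$$\mu(q)=\mathbb E_t\,\frac{z(q)e^{\langle t,q\rangle}}{\sum_pz(p)e^{\langle t,p\rangle}}.$$
Fix $v$ and $A$, and let $s=\pi_v(A)$. If $A$ is empty or equals $Z$, then (2) holds with $r=1-1/e$. So assume $0<s<1$, and put $\lambda=s/(1-s)$.

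Let $g_q(t)=e^{d(v,q)+\langle t,q\rangle}$. Then $z(q)e^{\langle t,q\rangle}=W_z(v)\pi_v(q)g_q(t)$, so
$$\mu(A)=\mathbb E\,\frac{\lambda F}{\lambda F+F'},\qquad F=\sum_{q\in A}\frac{\pi_v(q)}sg_q,\qquad F'=\sum_{p\in Z\setminus A}\frac{\pi_v(p)}{1-s}g_p.$$
The fraction is concave in $F$. Hence some $q\in A$ satisfies $\mu(A)\ge\mathbb E[\lambda/(\lambda+F'/g_q)]$.

By the triangle inequality, $g_p/g_q\le e^{|y|+\langle t,y\rangle}$ with $y=p-q$. The centre of the disc is $q+hu$ for some unit vector $u$ and some $h\in[0,1/4]$, and all these $y$ satisfy $|y-hu|\le1/4$. Lemma 3 gives
$$\mu(A)\ge\ln\frac{1+\lambda}{1+\lambda/e}=-\ln\big(1-(1-1/e)s\big).$$
This is (2) with $r=1-1/e$.

For the converse, let $z$ be uniform on two points at distance $\Delta$. Any $\mu$ gives mass at most $1/2$ to one of them, say $p$. Apply (2) with $v=p$ and $A=\{p\}$, where $\pi_p(p)=1/(1+e^{-\Delta})$. This gives the stated bound. It is below $1-1/e=(1+e^{-1/2})(1-e^{-1/2})$ when $\Delta>1/2$. □

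The shape of the region matters. For the vertices of an equilateral triangle of side $0.49$, the same argument gives $\rho\le(1+2e^{-0.49})(1-e^{-1/3})<1-1/e$.

**For Online Queries.** Tile a service area with regular hexagons of circumradius $1/(4\alpha)$, and run RIS-LO once per hexagon. This stores about $6.2$ seed sets per area $\alpha^{-2}$, a density independent of $\epsilon$. For a given budget $k\ge k_0=O(\epsilon^{-4}\log(2/\epsilon))$, a table lookup then returns a $(1-1/e-\epsilon)$-approximation wherever the run succeeded. To get this ratio from greedy at pivots, Example 1 shows that cells of radius $O(\epsilon/\alpha)$ are needed.

### 4.2 Regions of a Given Diameter

**Lemma 4.** *Every region satisfies $\rho(X)\ge\min\{1-1/e,\ e^{-\Delta}\}$.*

*Proof:* Let $r$ be this minimum, take $\mu=z$, and put $s=z(A)$. On $X$, the weight $w(v,\cdot)$ varies by a factor of at most $B$. Thus $\pi_v(A)\le Bs/(1+(B-1)s)$, and it suffices to prove
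$$\frac s{1-e^{-s}}\le\frac{1+(B-1)s}{rB}\qquad(0<s\le1).$$
The left side equals $\frac s2+\frac s2\coth\frac s2$ and is convex. The right side is affine. The inequality holds as $s\to0$ because $rB\le1$, and at $s=1$ because $r\le1-1/e$. □

### 4.3 Large Regions

Define
$$D(z)=\sum_{q\in Z}\frac{z(q)}{W_z(q)}=\sum_{q\in Z}\pi_q(q),\qquad D(X)=\sup_zD(z).$$
The quantity $D(z)$ is the similarity-sensitive diversity of order $0$ for the kernel $e^{-d}$, and $D(X)$ is the *maximum diversity* of $X$ [11], [12].

**Theorem 3.** *Let $D=D(X)$.*

*(a) $1-e^{-1/D}\le\rho(X)\le1/D$.*

*(b) For every network and every $k$, some random seed set is $(1/D)$-good in expectation. For every $k$ and every $r>1/D$, some network has no random seed set that is $r$-good in expectation.*

*Proof:* By (1), $W_z(v)\ge w(v,q)W_z(q)$, so $\pi_v(q)\le\pi_q(q)$. The distribution $\mu(q)=\pi_q(q)/D(z)$ therefore satisfies $\mu\ge\pi_v/D$ for every $v$.

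(a) By concavity, $1-e^{-\mu(A)}\ge(1-e^{-1/D})\pi_v(A)$, which proves the lower bound. Conversely, any distribution satisfying (2) gives $q$ mass at least $r\pi_q(q)$. Summing over $q$ yields $rD(z)\le1$.

(b) By the minimax theorem and compactness, it suffices to handle each finitely supported distribution $y$ on $X$. Let $z$ be proportional to $y_q/OPT_q$. With probability $\mu(p)$, choose a set $S_p$ that is optimal at $p$. Then
$$\sum_qz(q)\,\mathbb EI_q(S)=\sum_vW_z(v)\sum_p\mu(p)I(S_p,v)\ge\frac1D\sum_pz(p)OPT_p,$$
as required.

For the converse, choose $z$ with $D(z)>1/r$. At each $p\in Z$, place $k$ disjoint stars of $\lceil K/W_z(p)\rceil$ users each, with probability-one edges leaving their centres. Each seed adds at most $K+1$ to $\sum_qz(q)I_q$, so this sum is at most $k(K+1)$. However, $\sum_qz(q)OPT_q\ge kKD(z)$. Taking $K$ large completes the proof. □

Whenever $D>1$, the lower bound in (a) is strictly larger than the product $(1-1/e)/D$. Leinster and Roff [12, Proposition 9.7] show that $D(sX)/s^2\to\operatorname{area}(X)/(2\pi)$ as $s\to\infty$. In the original units, a region of positive area thus has
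$$\rho(X)\sim\frac{2\pi}{\alpha^2\operatorname{area}(X)}\qquad(\alpha\to\infty).$$
So on small regions not knowing the location costs nothing extra, and on large regions the restriction to polynomial time costs asymptotically nothing extra.

## 5 Tightness

### 5.1 Hardness for Every Region

**Theorem 4.** *Fix $X$ and $r>\rho(X)$. Suppose that a randomized polynomial-time algorithm, on all networks and for all sufficiently large $k$, returns a set that is $r$-good with probability at least $1/2$, or is $r$-good in expectation. Then NP = RP.*

*Proof:* Choose a prior $z$ and numbers with $\rho(z)<r_1<r_2<r$. Write $\bar I(S)=\sum_qz(q)I_q(S)$ and $\bar O=\sum_qz(q)OPT_q$. Since $\bar I(S)\le\bar O$ always, either hypothesis implies that
$$\bar I(S)\ge r_2\bar O\tag{6}$$
holds with probability bounded below by a positive constant.

*A dual certificate.* Every distribution $\mu$ on $Z$ violates (2), with $r_1$ in place of $r$, for some pair $(v,A)$. By compactness, finitely many pairs $(v_j,A_j)$ suffice. The function $1-e^{-\mu(A_j)}$ is concave in $\mu$, so the minimax theorem gives weights $\lambda_j\ge0$ with
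$$\sum_j\lambda_j\big(1-e^{-\mu(A_j)}\big)<r_1\Pi\quad\text{for all }\mu,\qquad\text{where }\Pi=\sum_j\lambda_j\pi_{v_j}(A_j).\tag{7}$$
This inequality is strict on a compact set and homogeneous in the weights. After perturbing and scaling, we may assume that each $v_j$ is rational and that $\lambda_j=n_jW_z(v_j)$ for positive integers $n_j$. Put $\Lambda=\sum_j\lambda_j$ and $\delta=(r_2-r_1)\Pi/(2\Lambda)$. All these objects are constants.

*The reduction.* Take an instance of Fact 2 with $\gamma=\delta/e$, universe $\mathcal U$, sets $C_1,C_2,\dots$ and budget $k$. Bounded budgets can be handled by enumeration, so assume that $k$ is large. Let $K=\lceil k/(\delta\Lambda)\rceil$.

For each $j$ and each $a\in\mathcal U$, place $Kn_j$ *followers* of type $(j,a)$ at $v_j$. For each $p\in Z$ and each set $C_i$, create a *leader* $(p,i)$ at $v_1$. Give this leader probability-one edges to all followers of types $(j,a)$ with $p\in A_j$ and $a\in C_i$.

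Suppose that $k$ sets cover $\mathcal U$. For each $q\in Z$, the corresponding leaders $(q,i)$ reach all followers of types $(j,a)$ with $q\in A_j$. Hence
$$\bar O\ge K|\mathcal U|\sum_jn_j\sum_{q\in A_j}z(q)w(v_j,q)=K|\mathcal U|\Pi.$$

Let $S$ satisfy (6). Choose a distribution $\mu$ such that $k\mu(p)$ is at least the number of leaders $(p,\cdot)$ in $S$. For each $j$, consider the sets $C_i$ with $(p,i)\in S$ for some $p\in A_j$. There are $k_j\le k\mu(A_j)$ of them. Let $\phi_j$ be the fraction of $\mathcal U$ that they cover. The seeds themselves contribute at most $k$, so
$$\bar I(S)\le k+K|\mathcal U|\sum_j\lambda_j\phi_j.$$
If $\phi_j\le1-e^{-\mu(A_j)}+\delta$ for every $j$, then (7) gives
$$\bar I(S)<K|\mathcal U|(r_1\Pi+2\delta\Lambda)=r_2K|\mathcal U|\Pi\le r_2\bar O,$$
contradicting (6). Thus some $j$ has $\phi_j>1-e^{-k_j/k}+\delta$.

Extend these $k_j$ sets greedily to $k$ sets. Because a cover of size $k$ exists, each step covers at least a $1/k$ fraction of what remains. The uncovered fraction ends below
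$$(e^{-k_j/k}-\delta)\,e^{-(k-k_j)/k}\le1/e-\delta/e.$$
Trying every $j$, we find with constant probability $k$ sets that cover more than a $1-1/e+\gamma$ fraction. In the other case of Fact 2, no such sets exist. This decides the gap problem with one-sided error. □

### 5.2 One Seed Set for Unrestricted Budgets

**Theorem 5.** *Fix $X$ and $\epsilon$, and let $r^*=\min\{1-1/e,e^{-\Delta}\}$. A randomized polynomial-time algorithm returns, for every $k$, an $(r^*-\epsilon)$-good set with probability at least $1-1/n$. Unless NP = RP, no such algorithm achieves a constant larger than $r^*$.*

*Proof:* For $k\ge k_0$, use Theorem 1 and Lemma 4.

For $k<k_0$, generate samples by Lemma 1. Define $\bar f$ like $f_q$, but with weights $\bar w(v)=\max_{q\in Q}w(v,q)$. By (1), $e^{-\Delta}\bar f\le f_q\le\bar f$ for all $q\in Q$. Maximize $\bar f$ by enumerating the $n^{O(k_0)}$ seed sets. The maximizer satisfies $f_q(S)\ge e^{-\Delta}f_q^*$ on $Q$. By (3) and (1), it is $(e^{-\Delta}-4\eta)$-good.

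Theorem 4 excludes constants above $1-1/e$. Finally, take $k=1$ and two isolated users at points of $X$ at distance $\Delta$. Each choice of seed has ratio $e^{-\Delta}$ at the other user's position. □

In particular, ratio $1-1/e-\epsilon$ is attainable for all budgets whenever $\alpha\Delta\le\ln\frac e{e-1}\approx0.459$.

## 6 Related Work

**Influence Maximization in Geo-social Networks.** Li et al. [13] count the influenced users inside a query region. The exponential weights, the pivots and inequality (1) come from Wang et al. [1], and Zhong et al. [14] study where to place pivots. These works select seeds after the query is known. RR sampling is due to Borgs et al. [3], and weighted roots were used by Li, Zhang and Tan [15]. Lemma 1 is a routine adaptation of those methods.

**Robust and Multiobjective Optimization.** He and Kempe [4] and Chen et al. [5] introduced the objective of Definition 1 for uncertain influence functions. The former obtain a bicriteria guarantee with extra seeds. The latter obtain $1-1/e$ times an instance-dependent gap ratio. Chekuri, Vondrák and Zenklusen [6], Udwani [7], and Spaeh and Miyauchi [8] obtain $1-1/e-\epsilon$ relative to the best common solution, for a constant number of objectives or a sufficiently large budget. Removing large marginal gains before rounding is their idea. Our benchmark is the separate optimum of each location, which no common solution need approach.

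The relaxation $L_q$ is the usual coverage program [16], and the concave objective $G_q$ appears in Dughmi, Roughgarden and Yan [17]. That a linear part of an objective need not pay the factor $1-1/e$ is familiar from Sviridenko, Vondrák and Ward [18]. To our knowledge, the characterization by (2), the disc threshold and the minimum rule of Theorem 5 are new.

**Maximum Diversity.** Leinster and Meckes [11] and Leinster and Roff [12] developed this invariant and its relation to the magnitude of metric spaces. The distribution $\mu\propto\max_v\pi_v$ in Theorem 3 is Shtarkov's normalized maximum likelihood distribution [19].

## 7 Conclusion

We determined how well one seed set can serve all promoted locations in a fixed region. For sufficiently large budgets, and assuming NP ≠ RP, the optimal polynomial-time ratio is $\rho(X)$, and an algorithm based on RR sampling attains it up to $\epsilon$. On a disc of radius at most $1/(4\alpha)$, knowing the location does not improve the worst-case ratio. On every larger disc, it does. Two questions remain open: a closed form for $\rho(X)$ on larger discs, and the exact ratio of a single set at intermediate budgets.
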